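# Minimax AUC Fairness: A Short Convergence Proof With a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness asks for a scoring function whose worst group-level AUC risk is small. Yang, Ko, Varshney and Ying train such a function by stochastic gradient descent against exponential weights. They analyze the method by bounding the dual gap over blocks of iterations. We replace this analysis by one descent inequality for one potential: the Moreau envelope of a soft maximum in which groups of small weight receive a bonus. The proof works for the step sizes stated in their theorem and gives $O(\epsilon^{-6})$ iterations, whereas the original proof uses a smaller step and $O(\epsilon^{-8})$ iterations. Like the original, it involves a bound $D^2$ on Bregman divergences along the run. We state this bound explicitly and show that the theorem fails without a hypothesis of this kind.

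## Introduction

A scoring function may have a high area under the ROC curve (AUC) overall and still rank the members of one group poorly. Yang, Ko, Varshney and Ying (2023), henceforth YKVY, address this by minimizing the largest of the intra-group and inter-group AUC risks. Their algorithm moves the model $\theta$ by stochastic gradient descent and the group weights $\lambda$ by exponential weights. Their main theorem says that a random iterate is nearly stationary for the largest risk, even when the risks are nonconvex.

The known proof adapts an argument of Lin, Jin and Jordan (2020). It starts from a descent lemma whose error term is the *dual gap*, the difference between the largest risk and the weighted risk. To bound this gap, it derives a recursion against a frozen best response and estimates how that response deteriorates. It then cuts time into blocks and tunes the block length. Our goal is the following.

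> *Find a potential in which the two updates cancel, so that the dual gap never has to be bounded.*

The original statement needs care on two points. First, it prescribes $\eta_\theta=\Theta(\epsilon^4)$, while its proof takes $\eta_\theta=\Theta(\epsilon^6)$ in the stochastic case. Second, its formal version contains a constant $D$ that is never defined. For Lin, Jin and Jordan, $D$ is the diameter of the dual domain, and YKVY use $D^2$ to bound Kullback–Leibler divergences to the current weights. These divergences are unbounded on the simplex, so such a bound is a hypothesis on the run.

This paper makes three contributions.

1. We prove the theorem with its stated step sizes and error bound, where $D^2$ bounds the divergence from points of the simplex to the current weights. The proof consists of two short lemmas and a summation (Appendix A).
2. The original proof applies the divergence bound only to best responses. Under this weaker hypothesis we recover the rate which that proof obtains, again without blocks (Proposition B.1).
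3. We show that the conclusion is false if the divergence bound is dropped (Proposition B.2). A standard modification of the algorithm enforces the bound automatically (Remark B.3).

### Related Work

**Two-Timescale Descent Ascent.** Davis and Drusvyatskiy (2019) used the Moreau envelope as a potential for stochastic methods on weakly convex functions. Lin, Jin and Jordan (2020) combined it with the block argument to obtain $O(\epsilon^{-8})$ for Euclidean stochastic gradient descent ascent. The simplest analyses we know are their streamlined journal version (Lin, Jin and Jordan 2025) and that of Boţ and Böhm (2023) for alternating updates. Both bound the dual gap by treating the inner problem as slowly changing, and both give $O(\epsilon^{-8})$. From this line of work we keep the Moreau envelope and the telescoping of the weighted risk in Lemma A.1.

**Potentials for Modified Algorithms.** Rafique et al. (2022) reach $\tilde O(\epsilon^{-6})$ by solving proximal saddle problems in an inner loop. Zhang et al. (2020) and Li et al. (2026) use one-step potentials that contain the value of a proximal saddle problem, for algorithms with added smoothing or perturbation. Our potential is related to these and uses log-sum-exp smoothing (Nesterov 2005), but the algorithm is unchanged. To our knowledge, the new ingredient is the bonus for small weights inside the envelope.

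## The Minimax Framework for Group-Level AUC

The sample $S$ is split into four nonempty strata $S^{z\pm}$ by group $z\in\{a,b\}$ and label. For a scoring function $f_\theta$ with $\theta\in\mathbb R^p$ and a surrogate loss $\ell$, let $\hat R^\ell_{z,z'}(\theta;S)$ be the average of $\ell(f_\theta(\mathbf x)-f_\theta(\mathbf x'))$ over $S^{z+}\times S^{z'-}$. We list these four risks as $R(\theta)=(R_1(\theta),\dots,R_4(\theta))$. With $\Lambda$ the probability simplex in $\mathbb R^4$, the problem is to minimize

$$
P(\theta)=\max_{\lambda\in\Lambda}F(\theta,\lambda),\qquad F(\theta,\lambda)=\lambda^\top R(\theta).
$$

Stationarity is measured by the gradient of the Moreau envelope

$$
P_{1/2L}(\theta)=\min_x\big\{P(x)+L\|x-\theta\|^2\big\}.
$$

Here $\|\cdot\|$ is the Euclidean norm and $L$ is the smoothness constant below.

## The Algorithm and Its Convergence Guarantee

**Algorithm 1 (MinimaxFairAUC of YKVY).** Start from $\theta_0$ and weights $\lambda_0$ proportional to $|S^{z+}|\,|S^{z'-}|$. At step $t$, draw a stratified batch $B$ of nominal size $m$, that is, an independent uniform subset of fixed proportional size from each stratum. Put $r_t=\hat R^\ell(\theta_t;B)$ and $g_t=\lambda_t^\top\nabla\hat R^\ell(\theta_t;B)$, and update

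$$
\theta_{t+1}=\theta_t-\eta_\theta g_t,\qquad
\lambda_{t+1,i}=\frac{\lambda_{t,i}\,e^{\eta_\lambda r_{t,i}}}{Z_t},\qquad
Z_t=\sum_j\lambda_{t,j}\,e^{\eta_\lambda r_{t,j}}.
$$

Return $\theta_\tau$ with $\tau$ uniform on $\{0,\dots,T\}$, following the indexing of the original proof.

Write $\mathbb E_t$ for expectation given the batches drawn before step $t$. All pairs in $S^{z+}\times S^{z'-}$ are equally likely to occur in a batch. Hence $\mathbb E_t r_t=R(\theta_t)$ and $\mathbb E_t g_t=\nabla_\theta F(\theta_t,\lambda_t)$.

**Assumption 1.** For all $\theta$ and $\lambda\in\Lambda$, we have $\|\nabla_\theta F(\theta,\lambda)\|\le G$ and $\|R(\theta)\|_\infty\le G$.

**Assumption 2.** For all $\lambda\in\Lambda$, the map $\nabla_\theta F(\cdot,\lambda)$ is $L$-Lipschitz.

**Assumption 3.** Both $\mathbb E_t\|g_t-\mathbb E_tg_t\|^2$ and $\mathbb E_t\|r_t-\mathbb E_tr_t\|_\infty^2$ are at most $\sigma^2/m$.

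These are the assumptions of YKVY in the form in which their proof uses them. They also assume smoothness in $\lambda$, which holds by linearity. They state the variance bound as $\sigma^2$ for one pair and apply it as $\sigma^2/m$ to a batch. Any other bound on the batch variance may replace $\sigma^2/m$ below.

Let $D_\Phi(u\,\|\,\lambda)=\sum_iu_i\log(u_i/\lambda_i)$. As the counterpart of the dual diameter, let $D>0$ be any number such that

$$
\mathbb E\,d_t\le D^2\quad(0\le t\le T),\qquad\text{where}\quad d_t=\max_{u\in\Lambda}D_\Phi(u\,\|\,\lambda_t)=\max_i\log\frac1{\lambda_{t,i}}. \tag{1}
$$

**Theorem 1 (Informal).** *Under Assumptions 1–3 and (1), suitable step sizes $\eta_\theta=\Theta(\epsilon^4)$ and $\eta_\lambda=\Theta(\epsilon^2)$ give*

$$
\mathbb E\|\nabla P_{1/2L}(\theta_\tau)\|\le\epsilon
$$

*with $T=O(\epsilon^{-6})$, and in particular within $O(\epsilon^{-8})$ iterations. Moreover, there is a random point $\hat\theta$ with $\mathbb E\|\hat\theta-\theta_\tau\|\le\epsilon/(2L)$ and $\mathbb E\min_{\xi\in\partial P(\hat\theta)}\|\xi\|\le\epsilon$.*

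Appendix A contains the exact statement and the complete proof.

**Remark 1 (The idea).** We add a bonus $\mu\log(1/\lambda_{t,i})$ to the $i$-th risk, take a soft maximum, and form its Moreau envelope. Let $x$ be the resulting proximal point and $u$ the soft-maximum weights at $x$. Up to quadratic terms, the model update and the weight update raise this potential in expectation by at most

$$
2L\eta_\theta\big(P(x)-F(\theta_t,\lambda_t)\big)\qquad\text{and}\qquad \mu\eta_\lambda\big(F(\theta_t,\lambda_t)-F(\theta_t,u)\big),
$$

respectively. If $\mu\eta_\lambda=2L\eta_\theta$, the term $F(\theta_t,\lambda_t)$ cancels. What remains is controlled by the optimality of $x$.

**Remark 2 (Comparison).** The proof needs no frozen best response, drift estimate for that response, block decomposition or Bregman three-point inequality. The cancellation also makes the error linear in $\eta_\theta/\eta_\lambda$, where the block argument gives a square root. This is why the stated step sizes suffice.

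## Conclusion

The convergence theorem for minimax AUC fairness follows from a one-step inequality for a single Moreau envelope, with the step sizes originally stated. Some control of the Bregman divergences is indispensable. We leave open whether $\eta_\theta=\Theta(\epsilon^4)$ still suffices when only the divergence from best responses is controlled.

## References

- Bailey, J. P.; and Piliouras, G. 2018. Multiplicative weights update in zero-sum games. *ACM EC*.
- Boţ, R. I.; and Böhm, A. 2023. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.* arXiv:2007.13605.
- Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1).
- Herbster, M.; and Warmuth, M. K. 1998. Tracking the best expert. *Machine Learning* 32.
- Li, J.; Nagarajan, M.; Pan, S.; and Zhang, N. 2026. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185.
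- Lin, T.; Jin, C.; and Jordan, M. I. 2020. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*. arXiv:1906.00331.
- Lin, T.; Jin, C.; and Jordan, M. I. 2025. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *JMLR* 26(11).
- Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Rafique, H.; Liu, M.; Lin, Q.; and Yang, T. 2022. Weakly-convex–concave min–max optimization: Provable algorithms and applications in machine learning. *Optim. Methods Softw.* arXiv:1810.02060.
- Yang, Z.; Ko, Y. L.; Varshney, K. R.; and Ying, Y. 2023. Minimax AUC fairness: Efficient algorithm with provable convergence. *AAAI*. arXiv:2208.10451.
- Zhang, J.; Xiao, P.; Sun, R.; and Luo, Z.-Q. 2020. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*. arXiv:2010.15768.

# Appendix

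## A. Convergence Analysis

Put $M^2=G^2+\sigma^2/m$, so that $\mathbb E_t\|g_t\|^2\le M^2$ and $\mathbb E_t\|r_t\|_\infty^2\le2M^2$. Set

$$
\widehat\Delta_P=P_{1/2L}(\theta_0)-\inf P,\qquad
\widehat\Delta_0=P(\theta_0)-F(\theta_0,\lambda_0),\qquad
\mu=\frac{2L\eta_\theta}{\eta_\lambda},\qquad
\nu=M\sqrt{L\eta_\theta}.
$$

We use two standard facts. The first combines Jensen's inequality and Hoeffding's lemma: for $u\in\Lambda$ and $z\in\mathbb R^4$,

$$
u^\top z\le\log\sum_iu_ie^{z_i}\le u^\top z+\tfrac12\|z\|_\infty^2. \tag{A.1}
$$

For the second, Assumption 2 makes each function $F(\cdot,u)+L\|\cdot-\theta_t\|^2$ strongly convex with modulus $L$. The same therefore holds for their maximum $P+L\|\cdot-\theta_t\|^2$. The minimizer $\hat\theta_t$ of this maximum satisfies

$$
\nabla P_{1/2L}(\theta_t)=2L(\theta_t-\hat\theta_t)\in\partial P(\hat\theta_t). \tag{A.2}
$$

The equality is the gradient formula for the Moreau envelope (Davis and Drusvyatskiy 2019, Lemma 2.2), and the inclusion is the optimality condition.

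The first lemma expands one step of the algorithm.

**Lemma A.1.** *Let $e_t=\eta_\lambda^{-1}\mathbb E_t\log Z_t-F(\theta_t,\lambda_t)+\frac12\eta_\theta M^2$. For every point $x$ determined before step $t$,*

$$
\mathbb E_t\big[L\|x-\theta_{t+1}\|^2+\mu\log Z_t\big]\le L\|x-\theta_t\|^2+2L\eta_\theta\Big(P(x)+\tfrac L2\|x-\theta_t\|^2+e_t\Big). \tag{A.3}
$$

*Moreover, for every $n\ge0$,*

$$
\sum_{t<n}\mathbb E\,e_t\le\widehat\Delta_0+\tfrac n2\big(5\eta_\theta M^2+\eta_\lambda\sigma^2/m\big). \tag{A.4}
$$

*Proof.* Expanding the square gives

$$
\mathbb E_t\|x-\theta_{t+1}\|^2\le\|x-\theta_t\|^2+2\eta_\theta\langle\nabla_\theta F(\theta_t,\lambda_t),x-\theta_t\rangle+\eta_\theta^2M^2.
$$

By smoothness and $F\le P$, the inner product is at most $P(x)-F(\theta_t,\lambda_t)+\frac L2\|x-\theta_t\|^2$. This proves (A.3).

Let $\zeta=r_t-R(\theta_t)$. The weight update and (A.1) give

$$
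\log Z_t=\log\sum_i\lambda_{t,i}e^{\eta_\lambda\zeta_i}-\log\sum_i\lambda_{t+1,i}e^{-\eta_\lambda R_i(\theta_t)}
\le\eta_\lambda\lambda_t^\top\zeta+\tfrac12\eta_\lambda^2\|\zeta\|_\infty^2+\eta_\lambda F(\theta_t,\lambda_{t+1}).
$$

Since $\mathbb E_t\zeta=0$, $F$ is $G$-Lipschitz in $\theta$, and $G\,\mathbb E_t\|\theta_{t+1}-\theta_t\|\le\eta_\theta M^2$, we obtain

$$
e_t\le\mathbb E_tF(\theta_{t+1},\lambda_{t+1})-F(\theta_t,\lambda_t)+\tfrac32\eta_\theta M^2+\tfrac12\eta_\lambda\sigma^2/m.
$$

Sum over $t<n$ and use $\mathbb EF(\theta_n,\lambda_n)\le\mathbb EP(\theta_n)\le P(\theta_0)+n\eta_\theta M^2$. ∎

We now define the potential $V_t$ by

$$
Q_t(x)=\nu\log\sum_i\exp\Big(\frac{R_i(x)+\mu\log(1/\lambda_{t,i})}{\nu}\Big),\qquad
V_t=\min_x\big\{Q_t(x)+L\|x-\theta_t\|^2\big\}.
$$

The minimum exists because $Q_t$ is bounded and continuous. For a given $x$, let $u\in\Lambda$ be proportional to the four summands in $Q_t(x)$. Then $\nabla Q_t(x)=\nabla_\theta F(x,u)$, and for every $i$,

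$$
Q_t(x)=R_i(x)+\mu\log(1/\lambda_{t,i})+\nu\log(1/u_i).
$$

Both logarithms are nonnegative, so $Q_t\ge P$. Averaging the identity with weights $u_i$ and bounding the entropy of $u$ by $\log4$ gives

$$
P(x)\le Q_t(x)\le F(x,u)+\delta_t\le P(x)+\delta_t,\qquad\text{where}\quad\delta_t=\mu d_t+\nu\log4. \tag{A.5}
$$

**Lemma A.2.** *For every $t$,*

$$
\mathbb E_tV_{t+1}\le V_t-\frac{\eta_\theta}4\|\nabla P_{1/2L}(\theta_t)\|^2+2L\eta_\theta\,(2\delta_t+2\nu+e_t).
$$

*Proof.* Let $x$ attain $V_t$, and let $u$ be as above. The weight update and (A.1) give

$$
Q_{t+1}(x)-Q_t(x)=\mu\log Z_t+\nu\log\sum_iu_ie^{-2L\eta_\theta r_{t,i}/\nu}
\le\mu\log Z_t-2L\eta_\theta u^\top r_t+\frac{2L^2\eta_\theta^2}{\nu}\|r_t\|_\infty^2.
$$

The last term has conditional mean at most $4L\eta_\theta\nu$. Using the same $x$ as a candidate for $V_{t+1}$ and applying (A.3), we get

$$
\mathbb E_tV_{t+1}-V_t\le2L\eta_\theta\Big(P(x)+\tfrac L2\|x-\theta_t\|^2-F(\theta_t,u)+2\nu+e_t\Big). \tag{A.6}
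$$

Consider the $L$-strongly convex functions $q=F(\cdot,u)+L\|\cdot-\theta_t\|^2$ and $h=P+L\|\cdot-\theta_t\|^2\ge q$. Since $\nabla Q_t(x)=\nabla_\theta F(x,u)$, the point $x$ minimizes $q$. By (A.5), $q(x)\ge h(x)-\delta_t$. Therefore

$$
q(y)\ge h(x)-\delta_t+\tfrac L2\|x-y\|^2\qquad\text{for all }y.
$$

At $y=\theta_t$, this says that the first three terms in the parentheses of (A.6) sum to at most $\delta_t-L\|x-\theta_t\|^2$.

At $y=\hat\theta_t$, together with $q(\hat\theta_t)\le h(\hat\theta_t)\le h(x)-\frac L2\|x-\hat\theta_t\|^2$, it gives $L\|x-\hat\theta_t\|^2\le\delta_t$. Hence, by (A.2),

$$
\|\nabla P_{1/2L}(\theta_t)\|^2=4L^2\|\theta_t-\hat\theta_t\|^2\le8L\big(L\|x-\theta_t\|^2+\delta_t\big).
$$

Substituting these two estimates into (A.6) proves the lemma. ∎

**Theorem A.3 (Theorem 1 restated).** *Under Assumptions 1–3 and (1), for all positive step sizes and all $T\ge0$,*

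$$
\mathbb E\|\nabla P_{1/2L}(\theta_\tau)\|^2\le\frac{4\widehat\Delta_P}{\eta_\theta(T+1)}+\frac{8L\widehat\Delta_0}{T+1}+\mathcal E, \tag{A.7}
$$

*where*

$$
\mathcal E=40L^2D^2\frac{\eta_\theta}{\eta_\lambda}+44LM\sqrt{L\eta_\theta}+20L\eta_\theta M^2+\frac{4L\eta_\lambda\sigma^2}m.
$$

*In particular, let $0<\epsilon\le LD$ and*

$$
\eta_\theta=\frac{2^{-14}\,\epsilon^4}{L^3D^2(G^2+\sigma^2/m)},\qquad\eta_\lambda=\frac{\epsilon^2}{16L\sigma^2/m}.
$$

*Then $\mathcal E\le3\epsilon^2/4$. If also*

$$
T+1\ge\frac{16\widehat\Delta_P}{\eta_\theta\epsilon^2}+\frac{32L\widehat\Delta_0}{\epsilon^2}
=O\Big(\frac{L^3D^2(G^2+\sigma^2/m)\widehat\Delta_P}{\epsilon^6}+\frac{L\widehat\Delta_0}{\epsilon^2}\Big), \tag{A.8}
$$

*then all the conclusions of Theorem 1 hold with $\hat\theta=\hat\theta_\tau$.*

For $\epsilon>LD$, apply the theorem with $\epsilon/L$ in place of $D$. For $\sigma=0$, take any $\eta_\lambda\ge\epsilon^2/(16LM^2)$.

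*Proof.* Write $a_t=\mathbb E\|\nabla P_{1/2L}(\theta_t)\|^2$ and

$$
\delta=\mu D^2+\nu\log4,\qquad A=\widehat\Delta_P+2L\eta_\theta\widehat\Delta_0,\qquad
\kappa=L\big(4\delta+4\nu+5\eta_\theta M^2+\eta_\lambda\sigma^2/m\big).
$$

By (A.5) and (A.2),

$$
V_0\le P_{1/2L}(\theta_0)+\delta,\qquad \mathbb EV_n\ge\mathbb EP_{1/2L}(\theta_n)\ge\inf P+\frac{a_n}{4L}.
$$

Summing Lemma A.2 and using (A.4) therefore gives

$$
\frac{a_n}{4L}+\frac{\eta_\theta}4\sum_{t<n}a_t\le A+\delta+n\eta_\theta\kappa\qquad(0\le n\le T+1).
$$

If $L\eta_\theta(T+1)\ge1$, take $n=T+1$ and drop the first term. Otherwise drop the sum and average over $n\le T$. In both cases,

$$
\frac1{T+1}\sum_{t=0}^Ta_t\le\frac{4A}{\eta_\theta(T+1)}+4L\delta+4\kappa.
$$

This implies (A.7), since $20\log4+16<44$.

For the stated step sizes, use $\eta_\lambda\ge\epsilon^2/(16LM^2)$, $D^2\ge\log4>1$ and $\epsilon\le LD$. They give

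$$
\mathcal E\le\Big(\frac{640}{2^{14}}+\frac{44}{2^7}+\frac{20}{2^{14}}+\frac14\Big)\epsilon^2<0.64\,\epsilon^2.
$$

Under (A.8), the first two terms of (A.7) total at most $\epsilon^2/4$. Thus $\mathbb E\|\nabla P_{1/2L}(\theta_\tau)\|\le\epsilon$ by Jensen's inequality, and (A.2) gives both claims about $\hat\theta_\tau$. ∎

With $\mathcal E\le3\epsilon^2/4$, inequality (A.7) is exactly the bound in the formal theorem of YKVY. They give two different expressions for $T$. The count (A.8) is, up to an absolute constant, at most the one that ends their proof. For fixed $\sigma>0$, it also has the same order $\epsilon^{-6}$ as the one in their formal statement. The latter cannot be meant uniformly down to $\sigma=0$, where it would give $T\eta_\theta=O(1)$. That is too short even for gradient descent on one smooth risk.

## B. The Role of the Divergence Bound

This appendix is not needed for Theorem 1.

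Let $\lambda^\star(\theta)$ maximize $F(\theta,\cdot)$. The proof of YKVY replaces $D_\Phi(\lambda^\star(\theta_t)\,\|\,\lambda_t)$ by $D^2$ wherever a block begins. It arrives at an error of order $LD\sqrt{GM\eta_\theta/\eta_\lambda}$. Lemma A.1 gives the same error directly.

**Proposition B.1.** *Suppose that Assumptions 1–3 hold and that, in place of (1), $\mathbb E\,D_\Phi(\lambda^\star(\theta_t)\,\|\,\lambda_t)\le D^2$ for $0\le t\le T$. Then*

$$
\mathbb E\|\nabla P_{1/2L}(\theta_\tau)\|^2\le\frac{2\widehat\Delta_P}{\eta_\theta(T+1)}+\frac{4L(\widehat\Delta_0+D^2/\eta_\lambda)}{T+1}+12LD\sqrt{\frac{GM\eta_\theta}{\eta_\lambda}}+10L\eta_\theta M^2+\frac{2L\eta_\lambda\sigma^2}m.
$$

*Hence the conclusions of Theorem 1 hold with $\eta_\theta=\Theta(\epsilon^6)$, $\eta_\lambda=\Theta(\epsilon^2)$ and $T=O(\epsilon^{-8})$, the orders used in the original proof.*

*Proof.* Put $\beta=D\sqrt{L\mu/(GM)}$ and

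$$
W_t=\min_{u\in\Lambda}\big\{\beta\big(P(\theta_t)-F(\theta_t,u)\big)+\mu D_\Phi(u\,\|\,\lambda_t)\big\},\qquad U_t=P_{1/2L}(\theta_t)+W_t.
$$

Then $W_t\ge0$, and the candidate $\lambda^\star(\theta_t)$ shows that $\mathbb EW_t\le\mu D^2$. Let $u$ attain $W_t$. Using it as a candidate for $W_{t+1}$ gives

$$
W_{t+1}-W_t\le2\beta G\eta_\theta\|g_t\|+\mu\log Z_t-2L\eta_\theta u^\top r_t.
$$

Use $\hat\theta_t$ as a candidate for $P_{1/2L}(\theta_{t+1})$ and apply (A.3):

$$
\mathbb E_tU_{t+1}-U_t\le2L\eta_\theta\Big(P(\hat\theta_t)+\tfrac L2\|\hat\theta_t-\theta_t\|^2-F(\theta_t,u)+e_t\Big)+2\beta\eta_\theta GM.
$$

Strong convexity gives $P(\hat\theta_t)+\frac{3L}2\|\hat\theta_t-\theta_t\|^2\le P(\theta_t)$. Also $P(\theta_t)-F(\theta_t,u)\le W_t/\beta$. With (A.2), these yield

$$
\mathbb E_tU_{t+1}-U_t\le-\frac{\eta_\theta}2\|\nabla P_{1/2L}(\theta_t)\|^2+2L\eta_\theta\big(W_t/\beta+e_t\big)+2\beta\eta_\theta GM.
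$$

Sum over $t\le T$ and multiply by $2/(\eta_\theta(T+1))$. The claim follows from (A.4), the bound $U_0-U_{T+1}\le\widehat\Delta_P+\mu D^2$, and the identity

$$
4L\mu D^2/\beta+4\beta GM=8\sqrt2\,LD\sqrt{GM\eta_\theta/\eta_\lambda}.\qquad∎
$$

The informal theorem of YKVY does not mention $D$. The next result shows that it cannot be read as a statement under Assumptions 1–3 alone. The mechanism is the growth of energy under multiplicative weights in zero-sum games (Bailey and Piliouras 2018).

**Proposition B.2.** *There is an instance satisfying Assumptions 1–3, with $G=7$, $L=1$ and any $\sigma\ge0$, for which*

$$
\mathbb E\|\nabla P_{1/2L}(\theta_\tau)\|\ge1/5
$$

*for every $T$, whenever $\eta_\lambda\le1$ and $\eta_\theta\le\eta_\lambda/20$.*

*Proof.* Define $\phi:\mathbb R\to[1,7]$ by $\phi(-2)=1$ and the following continuous derivative. It equals $1$ on $[-1,4]$, vanishes outside $(-2,5)$, and is affine on the two remaining intervals.

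Take one example per stratum and the logistic loss $\ell$. Give both negative examples the score $0$, and give the two positive examples the scores $\ell^{-1}(\phi(\pm\theta))$. Then

$$
R(\theta)=\big(\phi(\theta),\phi(\theta),\phi(-\theta),\phi(-\theta)\big),
$$

the initial weights are uniform, and every batch is the whole sample. Start at $\theta_0=1$.

Each step has length at most $\eta_\theta\le1/20$, and no step moves outward when $|\theta_t|\ge2$. So $|\theta_t|\le3$ for all $t$. On $[-4,4]$ we have $P(\theta)=\phi(0)+|\theta|$, and hence

$$
|\nabla P_{1/2L}(\theta_t)|=\min\{1,2|\theta_t|\}.
$$

Put $y_t=\frac12\log(\lambda_{t,1}/\lambda_{t,3})$. When $|\theta_t|\le1$, the algorithm reads

$$
\theta_{t+1}=\theta_t-\eta_\theta\tanh y_t,\qquad y_{t+1}=y_t+\eta_\lambda\theta_t.
$$

This step is orthogonal to the gradient of the convex function $H(\theta,y)=\theta^2+2(\eta_\theta/\eta_\lambda)\log\cosh y$, so it does not decrease $H$. When $|\theta_t|>1$, the next value of $H$ is at least $0.95^2$. By induction, $H(\theta_t,y_t)\ge0.9$ for all $t$.

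Consequently, $|\theta_t|\le3/4$ forces $|y_t|\ge\log\cosh y_t>3$. While $\theta_t$ stays in $[-3/4,3/4]$, the value $y_t$ changes by at most $1$ per step and so keeps its sign. Thus $\theta_t$ moves in a fixed direction by at least $0.99\eta_\theta$ per step.

Let $k=\lceil1/(2\eta_\theta)\rceil$, so that $0.5\le k\eta_\theta\le0.55$. Suppose that $|\theta_t|<1/5$. Then $t\ge k$, and $\theta_{t-k},\dots,\theta_t$ all lie in $[-3/4,3/4]$. Hence $|\theta_{t-k}|\ge0.495-0.2>1/5$.

Since $t\mapsto t-k$ is injective, at least half of the indices in $\{0,\dots,T\}$ satisfy $|\theta_t|\ge1/5$. At each of them the gradient has size at least $2/5$. ∎

**Remark B.3 (Enforcing the bound).** Condition (1) is restrictive for Algorithm 1, because a group whose risk stays below the weighted risk keeps losing weight. The fixed-share step of Herbster and Warmuth (1998) removes the restriction. After each update, replace $\lambda_{t+1,i}$ by $(1-\alpha)\lambda_{t+1,i}+\alpha/4$, where $0<\alpha\le\min\{1/2,\,4\min_i\lambda_{0,i}\}$. Then (1) holds with $D^2=\log(4/\alpha)$.

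This replacement raises $Q_{t+1}$ by at most $-\mu\log(1-\alpha)\le2\mu\alpha$ in Lemma A.2. It changes $F(\theta_t,\lambda_{t+1})$ by at most $2\alpha G$ in Lemma A.1. So (A.7) holds with the extra term $16L\alpha(G+1/\eta_\lambda)$. For small $\epsilon$, choose $\alpha$ to make this term equal to $\epsilon^2/10$, which keeps the total error below $3\epsilon^2/4$. The modified algorithm then satisfies the conclusions of Theorem 1 with $T=O(\epsilon^{-6}\log(1/\epsilon))$ under Assumptions 1–3 alone.
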